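# THE LIMITS OF GROWTH FOR A SIEVE OF EQUALLY WEIGHTED KERNELS

Claude

*Autonomous unpublished manuscript*

A sieve is ordinarily expected to have far fewer parameters than there are observations. We show that this is not always necessary for the density estimator of Geman and Hwang, a mixture of $m$ equally weighted normal kernels whose centers and common width are chosen by maximum likelihood. Among densities of finite entropy on the line, we characterize those for which $m\sim cn$ gives $L_1$ consistency for some $c>0$. Roughly, they are the densities with polynomial tails. We then make three applications. For compact support, consistency holds exactly when $m\to\infty$ and $m=o(n)$. For the Cauchy density, and $m$ below a small multiple of $n$, it holds exactly when $m/n^{1/3}\to\infty$. For densities comparable to a power of $1+|x|$, and small $c$, the choice $m=\lceil cn\rceil$ has Hellinger risk within a constant factor of the normal kernel estimator with the best bandwidth.

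## 1. Introduction

A likelihood maximized over a number of parameters proportional to the sample size usually fits the noise. A histogram on $[0,1]$ with $cn$ bins, for instance, never settles down, however small $c$ may be. The method of sieves (Grenander, 1981) therefore lets the parameter set grow slowly, and one would like to know how slowly it really must grow.

Let $x_1,\dots,x_n$ be an iid sample from a density $f$ on the line, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Geman and Hwang (1982, Section 6) maximize the likelihood over

$$S_m=\Big\{g:\ g(x)=\frac1m\sum_{j=1}^m\phi_\sigma(x-y_j),\quad y_j\in\mathbb R,\ \sigma>0\Big\},$$

with $m=m_n<n$. There is no penalty and no lower bound on $\sigma$. Their Theorem 5 gives strong $L_1$ consistency when $f$ is bounded with compact support, $m_n\to\infty$ and $m_n=O(n^{1/5-\epsilon})$.

Under their hypotheses we find that the rate can be improved to $o(n)$ and no further. One might expect $o(n)$ to be necessary for every density, and long tails only to make matters worse. This is false. For each Student density, $m_n=\lceil cn\rceil$ is strongly consistent when $c$ is small. For the uniform, normal and lognormal densities it is inconsistent for every $c$.

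Here is the reason, informally. Put

$$W(t)=\int\min\{f(x),t\}\,dx,$$

and consider a width $\sigma=1/(nt)$. About $nW(t)$ intervals of length $\sigma$ contain data, and fitting the noise gains roughly one unit of log likelihood in each. But every kernel has height of order $1/(m\sigma)=t/c$. The mixture therefore cannot imitate $f$ where $f<t/c$, and it loses about $n\int_{f<t/c}f$. For polynomial tails the gain and the loss are of orders $nt^\theta$ and $n(t/c)^\theta$, with $0<\theta<1$. When $c$ is small the loss prevails, and the likelihood itself rejects narrow kernels.

After the notation in Section 2, Section 3 turns this comparison into a necessary and sufficient condition, valid for all densities of finite entropy. Sections 4 and 5 treat compact support and power tails. Section 6 shows that, for power tails, a sieve of small linear size also finds the right amount of smoothing.

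Let us place these results among earlier ones. Entropy bounds for sieves were developed by Wong and Shen (1995), and for normal mixtures by Genovese and Wasserman (2000) and Ghosal and van der Vaart (2001). For compact support such methods can be pushed to within logarithmic factors of $m=n$, and we claim little novelty for that range. Bounds that count parameters, however, say nothing at $m=cn$ and give no necessary conditions. Bariletto and Walker (2026) control the likelihood of normal mixtures of width at least $n^{-r}$, $r<1$, under a logarithmic moment. We need a bound that is informative at widths of order $1/n$. Jones and Henderson (2009) investigate the practical performance of equally weighted convolution sieves.

Polyanskiy and Wu (2020) and Han, Shen and Wu (2026) study another kind of self-regularization, in which the weights are free and the width is known. Normal mixtures adapt to unknown smoothness, up to logarithms, when supplied with a prior (Kruijer, Rousseau and van der Vaart, 2010) or a penalty (Maugis-Rabusseau and Michel, 2013). Finally, it is known from likelihood cross-validation that long tails push the selected width upward (Schuster and Gregory, 1981; Hall, 1987). There the effect can destroy consistency, while here a similar effect produces it. We know of no earlier consistency result for $S_m$ with $m$ proportional to $n$.

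## 2. Definitions and notation

We assume throughout that $\int f|\ln f|<\infty$ and $1\le m_n<n$.

(a) $P$ is the law with density $f$, $P_n$ is the empirical measure, and $Pu=\int u\,dP$. Lebesgue measure is $|\cdot|$, and $\phi=\phi_1$. We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $H^2\le\|f-g\|_1\le2H$.

(b) For $g\in S_m$, we call $\sigma$ its *width* and the $y_j$ its *centers*. $G_h$ is the set of all $\phi_h*\nu$ with $\nu$ a probability measure. It contains every $g\in S_m$ of width at least $h$.

(c) $\ell_n(g)=P_n\ln(g/f)$ and $\Gamma_n(m)=\sup_{g\in S_m}\ell_n(g)$. The maximum likelihood set $M_m^n$ consists of the $g$ attaining this supremum.

(d) $\{m_n\}$ is *consistent* if $\sup_{g\in M^n_{m_n}}\|g-f\|_1\to0$ a.s. It is *inconsistent* if, along some nonrandom subsequence, $\liminf\inf_{g\in M^n_{m_n}}\|g-f\|_1>0$ a.s. The latter excludes convergence in probability as well.

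(e) The *cells* of length $h$ are the intervals $[jh,(j+1)h)$, and $f_h$ is obtained by averaging $f$ over each cell. As $h\to0$, $f_h\to f$ a.e. and in $L_1$.

(f) $Q_n(k)=\min_{y_1,\dots,y_k}P_n\min_j(x-y_j)^2$.

(g) $C$ denotes positive constants that may change from line to line.

We use two standard inequalities. If changing one observation changes a statistic by at most $C/n$, then the statistic minus its mean tends to zero a.s. (McDiarmid, 1989). Also, there is an absolute $c_1>0$ such that, for any sampling distribution, with probability at least $1-8e^{-n/1024}$,

$$P_n(V)\le P(V)+\tfrac14\quad\text{for every union } V\text{ of at most } c_1n\text{ intervals}.\tag{2.1}$$

This is the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5), with the bound $(en/2k)^{2k}$ on the shatter coefficient of unions of $k$ intervals.

For $m<n$, the set $M^n_m$ is a.s. nonempty. Indeed, the centers may be confined to the range of the sample. Some observation is at least half the smallest spacing away from all centers, so the likelihood tends uniformly to zero as $\sigma\to0$ or $\infty$. At a maximum, the likelihood equation for $\sigma$ reads $\sigma^2=P_n\sum_j\pi_j(x)(x-y_j)^2$, where $\pi_j(x)=\phi_\sigma(x-y_j)/(mg(x))$. Hence

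$$\sigma^2\ge P_n\min_j(x-y_j)^2.\tag{2.2}$$

Choose $\eta>0$ so that $|V|\le4\eta$ implies $P(V)\le\frac12$. If (2.1) holds and $m\le c_1n$, at least a quarter of the sample is farther than $2\eta/m$ from all centers. Then (2.2) gives

$$m\sigma\ge\eta\quad\text{for every } g\in M_m^n.\tag{2.3}$$

## 3. General results

For $\lambda>1$ we always have $1\le W(\lambda t)/W(t)\le\lambda$. Our condition is that both extremes are avoided.

**CONDITION W.** For some $\lambda>1$,

$$1<\liminf_{t\to0}\frac{W(\lambda t)}{W(t)}\le\limsup_{t\to0}\frac{W(\lambda t)}{W(t)}<\lambda .$$

**THEOREM 1.** *Let $\int f|\ln f|<\infty$.*

(a) *If Condition W holds, there is $c_0=c_0(f)>0$ such that $\{m_n\}$ is consistent whenever $0<\liminf m_n/n\le\limsup m_n/n\le c_0$.*

(b) *If Condition W fails, $\{m_n\}$ is inconsistent whenever $\limsup m_n/n>0$.*

(c) *In either case there is $c^*=c^*(f)<1$ such that $\{m_n\}$ is inconsistent whenever $\limsup m_n/n>c^*$.*

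REMARK 1. Condition W holds for the Student and Pareto densities. It fails when $W(t)/t$ is slowly varying, as for compact support and for normal, exponential or lognormal tails. It also fails when $W$ itself is slowly varying, as for tails of order $1/(x\ln^3x)$.

REMARK 2. The constant $c_0$ given by the proof is very small. We do not determine what happens between $c_0$ and $c^*$.

The proof rests on four propositions. The first bounds the gain from fitting noise. It refines the covering argument of Geman and Hwang's Theorem 2, using weighted covers as in Barron and Cover (1991) and the analyticity of normal mixtures as in Ghosal and van der Vaart (2001). The point to note is that empty cells cost nothing. Put

$$\psi_t(v)=\min(v,t)+t\ln^2(1+v/t).$$

**PROPOSITION 1.** *There is an absolute $K\ge1$ with the following property. Let $h,z>0$ and $t=K/(nh)$. With probability at least $1-3\sqrt n\,e^{-z}$, every $g\in G_h$ satisfies*

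$$P_n\ln\frac g{f+t}+\frac14H^2(f,g)\le8\int\psi_t(f_h)+\frac{2z}n .$$

PROOF. We first cover $G_h$ on one cell $I$ of length $h$, with midpoint $x_I$. Let $I^*$ be $I$ together with two cells on each side, and put $b_I=(th)^{-1}\int_{I^*}g$. Every $g\in G_h$ is entire, and for real $x,u$,

$$g(x+u)+g(x-u)\ge2e^{-u^2/2h^2}g(x),\qquad|g(x+iu)|\le e^{u^2/2h^2}g(x).$$

Integrating the first inequality over $0\le u\le h$ gives $g(x)\le tb_I$ for $|x-x_I|\le h$. By the second and Cauchy's estimate, $g(x_I+hv)/t=\sum a_kv^k$ with $|a_k|\le2b_I$.

If $b_I\le1$, put $r_I=0$ and $u_I=t$. Otherwise put $r_I=\lceil\log_2b_I\rceil$, truncate the series after degree $r_I+3$, and round its coefficients to the nearest multiples of $\frac14$. Each operation costs at most $\frac14$ for $|v|\le\frac12$. Add $\frac12$, multiply by $t$, and call the result $u_I$. In both cases

$$g\le u_I\le g+t\le2^{r_I+1}t\quad\text{on } I.$$

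Let $\mathcal U_{I,r}$ be the set of functions that arise in this way with $r_I=r$. It has at most one member if $r=0$, and at most $(2^{r+4}+1)^{r+4}\le e^{C_1r^2}$ members if $r\ge1$. Put $\Lambda(r)=(C_1+1)r^2$.

Now replace the sample by a Poisson process $\Pi$ of intensity $nf$. For $u\in\mathcal U_{I,r}$, let $q=\{u/(f+t)\}^{1/2}\le2^{(r+1)/2}$, and define

$$Y_I(u)=\exp\Big\{-n\int_I(q-1)f\Big\}\prod_{x\in\Pi\cap I}q(x),\qquad Z_I=\sup_r\max_{u\in\mathcal U_{I,r}}e^{-\Lambda(r)}Y_I(u).$$

The cell is empty with probability $e^{-nP(I)}$, and then $Z_I\le e^{nP(I)}$. Since $EY_I(u)=1$,

$$E\{Y_I(u);\ \Pi\cap I\ne\emptyset\}=1-e^{-n\int_Iqf}\le2^{(r+1)/2}\min\{1,nP(I)\}.$$

As $\sum_{r\ge0}e^{-r^2}2^{(r+1)/2}\le3$, we get $EZ_I\le1+3\min\{1,nP(I)\}$.

Let $Z=\liminf_N\prod_{I\subset[-N,N]}Z_I$. Independence, Fatou's lemma and $K\ge1$ give $EZ\le\exp\{3n\int\min(f_h,t)\}$. The process has exactly $n$ points with probability at least $1/(3\sqrt n)$. Condition on this and apply Markov's inequality. With the stated probability, every $g\in G_h$ then satisfies

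$$\frac12P_n\ln\frac g{f+t}\le\int(q-1)f+\frac1n\sum_I\Lambda(r_I)+3\int\min(f_h,t)+\frac zn,\tag{3.1}$$

where $q$ is formed from the functions $u_I$ belonging to $g$.

For the first term on the right we use

$$qf\le f\Big(\frac{g+t}{f+t}\Big)^{1/2}\le\frac{f+g}2-\frac14(\sqrt f-\sqrt g)^2+\min(f,t).$$

When $f\le t$, this holds because the middle expression is at most $\sqrt{fg}+f$. When $f>t$, that expression is at most $\sqrt{f(g+t)}$, and $(\sqrt f-\sqrt g)^2\le2(\sqrt f-\sqrt{g+t})^2+2t$. So $\int(q-1)f\le-\frac14H^2(f,g)+W(t)$, and $W(t)\le\int\min(f_h,t)$ by concavity.

For the second term, put $p_J=P(J)/(th)$ and $d_J=(th)^{-1}\int_J(\sqrt f-\sqrt g)^2$ for each cell $J$. Then $b_I\le2\sum_{J\subset I^*}(p_J+d_J)$ and $\Lambda(r_I)\le C\ln^2(1+b_I)$. Since $\ln(1+\cdot)$ is subadditive and $\ln^2(1+d)\le d$,

$$\frac1n\sum_I\Lambda(r_I)\le\frac Cn\sum_J\{\ln^2(1+p_J)+d_J\}=\frac CK\Big\{t\int\ln^2(1+f_h/t)+H^2(f,g)\Big\},$$

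with $C$ absolute. Take $K=\max(1,8C)$ and substitute in (3.1). □

Define $\Psi(t)=8\int\psi_t(f)+P\ln(1+t/f)$. By dominated convergence, $\Psi(t)\to0$ as $t\to0$. Take $z=2\ln n$ in Proposition 1, and note that $\psi_t$ is Lipschitz. Almost surely, for every rational $t>0$,

$$\limsup_n\ \sup_{g\in G_{K/(nt)}}\{\ell_n(g)+\tfrac14H^2(f,g)\}\le\Psi(t).\tag{3.2}$$

On this event, for mixtures $g_n$ of width $\sigma_n$ and along any subsequence,

$$n\sigma_n\to\infty\quad\text{implies}\quad\limsup\{\ell_n(g_n)+\tfrac14H^2(f,g_n)\}\le0.\tag{3.3}$$

The next proposition measures the loss caused by equal weights. Let $\mathcal A_w$ be the set of finite sums $\sum_jw_j\phi(x-y_j)$ with every $w_j\ge w$.

**PROPOSITION 2.** (a) *For every $w>0$,*

$$\kappa(w)=\inf_{G\in\mathcal A_w}\int_{-1/2}^{1/2}(\sqrt G-1)^2>0 .$$

(b) *For every $D\ge1$ there is $w$ such that $\int_{-1/2}^{1/2}(\sqrt G-\sqrt p)^2\ge\frac14$ for all $G\in\mathcal A_w$ and all measurable $p$ with $1\le p\le D$.*

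PROOF. (a) Otherwise some sequence $\phi*\nu_k\in\mathcal A_w$ tends to 1 a.e. on $(-\frac12,\frac12)$. Dividing by $\phi(x)$ gives

$$\int e^{xy}e^{-y^2/2}\nu_k(dy)\to\int e^{xy}e^{-y^2/2}dy$$

a.e. on that interval, and hence everywhere on it by convexity. Convergence of moment generating functions near zero implies weak convergence (Curtiss, 1942). So $e^{-y^2/2}\nu_k(dy)\to e^{-y^2/2}dy$ weakly, and $\nu_k[0,w/2]\to w/2$. But $\nu_k[0,w/2]$ is either zero or at least $w$.

(b) Otherwise there are counterexamples $G_k,p_k$ with $w=k$. The integrals $\int_{-1/2}^{1/2}G_k$ are bounded, so the distance from zero to the nearest center of $G_k$ tends to infinity. As $|y|\to\infty$,

$$\int_{-1/4}^{1/4}\phi(x-y)\,dx\Big/\int_{-1/2}^{1/2}\phi(x-y)\,dx\to0.$$

Thus $\int_{-1/4}^{1/4}G_k\to0$, and the integral in (b) has lower limit at least $\frac12$. □

Let $g\in S_m$ have width $\sigma$, and let $I$ be a cell of length $\sigma$ on which $f_\sigma=v$, where $0<v\le1/(wm\sigma)$. Then $g(x_I+\sigma x)/v$ belongs to $\mathcal A_w$, so $\int_I(\sqrt g-\sqrt{f_\sigma})^2\ge\kappa(w)P(I)$. Sum over such cells and use $f_\sigma\to f$. For $g_n\in S_{m_n}$ with $\sigma_n\to0$, and for every $w>0$, we obtain

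$$\liminf\frac1{m_n\sigma_n}\ge s\quad\text{implies}\quad\liminf H^2(f,g_n)\ge\kappa(w)P(f<s/w).\tag{3.4}$$

To construct good members of $S_m$ we use systematic sampling (Madow, 1949). Given a probability measure $\nu$ and a width $\sigma$, put $\bar g=\phi_\sigma*\nu$ and $s=1/(m\sigma)$. Let $U$ be uniform on $(0,1)$. The *rounding* of $\nu$ is the mixture $g_U\in S_m$ of width $\sigma$ whose centers are the $(j-U)/m$ quantiles of $\nu$.

The distribution function of these centers is within $1/m$ of that of $\nu$, and $\int|\phi_\sigma'|\le1/\sigma$. Hence

$$E_Ug_U=\bar g,\qquad|g_U-\bar g|\le s .$$

Every atom of $\nu$ of mass at least $1/m$ is a center. Using $\ln(1+u)\ge u-u^2$ for $u\ge-\frac12$, we get

$$E_U\ln g_U\ge\ln\bar g-(s/\bar g)^2\ \text{ where }\bar g\ge2s,\qquad g_U\ge s/3\ \text{ at such atoms}.\tag{3.5}$$

**PROPOSITION 3.** *Let $0<c<1$ and $A=2^{14}/c^2$, and let $t>0$ satisfy $P(f\le At)<c/4$. Then a.s.*

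$$\liminf_n\min_{cn\le m<n}\Gamma_n(m)\ge\Delta_c(t):=2^{-9}t\,|\{f>At\}|+\int_{f\le At}f\Big(\ln\frac tf-\frac4c\Big).$$

PROOF. We tilt $f$ toward the sample where $f$ is large, and give each remaining observation a kernel of its own. Put $\sigma=1/(nt)$, so that $t\le s\le t/c$. Let $\epsilon=1/32$, $D=\{f>At\}$ and $a=\sqrt{tf}\,1_D\le f/128$.

By Egorov's theorem there is $D'\subset D$, with $|D\setminus D'|$ as small as we please, on which $\phi_\sigma*(f1_D)/f\to1$ and $(\phi_\sigma*a)/a\to1$ uniformly. Let $V$ be the complement of $D'$ in the line. We may assume $P(V)<c/4$. Define

$$k_y(x)=1_{D'}(x)\frac{\phi_\sigma(x-y)}{f(x)},\qquad X(y)=(P_n-P)k_y,\qquad\xi=1_{D'}\operatorname{sign}X,$$

$$\mu(dy)=(f1_D+\epsilon a\xi)\,dy+\frac2m\sum_{x_i\in V}\delta_{x_i}(dy).$$

Almost surely, for large $n$, the total mass $T$ of the positive measure $\mu$ satisfies

$$\tfrac12\le T\le2,\qquad\ln T\le\epsilon\int a\xi+\frac2cP_n(V).\tag{3.6}$$

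Let $g_U$ be the rounding of $\nu=\mu/T$. At observations in $V$, (3.5) gives $g_U\ge t/(6T)$.

On $D'$ put $v=\phi_\sigma*(a\xi)/f$. Then $v^2\le\{1+o(1)\}t/f$ and $T\bar g/f\ge1+\epsilon v-o(1)$. Here and below the error terms are uniform in $x$ and $m$. In particular $\bar g\ge f/4\ge2s$, and $(s/\bar g)^2\le16t/(c^2Af)=\epsilon^2t/f$. By (3.5),

$$E_U\ln(g_U/f)\ge-\ln T+\epsilon v-2\epsilon^2t/f-o(1)\quad\text{on } D'.$$

Let $J_n=\int_{D'}a|X|$. Since $Pk_y=\phi_\sigma*1_{D'}(y)\to1$ boundedly a.e. on $D'$,

$$P_n(1_{D'}v)=\int a(y)\xi(y)P_nk_y\,dy=J_n+\int a\xi+o(1).$$

Now $\Gamma_n(m)\ge E_U\ell_n(g_U)$. So (3.6), the strong law and $\ln6\le2/c$ give

$$\Gamma_n(m)\ge\epsilon J_n-2\epsilon^2t|D'|+\int_Vf\Big(\ln\frac tf-\frac4c\Big)-o(1).\tag{3.7}$$

It remains to bound $J_n$. For a.e. $y\in D'$, with $\rho=t/f(y)\le2^{-14}$, Lebesgue's differentiation theorem gives

$$EX^2(y)\to\frac\rho{2\sqrt\pi}>\frac\rho4,\qquad n^{-3}Pk_y^4\to\rho^3\int\phi^4 .$$

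Therefore $EX^4\le3(EX^2)^2+16n^{-3}Pk_y^4\le\rho^2$ for large $n$. By Hölder's inequality,

$$E|X|\ge(EX^2)^{3/2}(EX^4)^{-1/2}\ge\sqrt\rho/8,$$

and Fatou's lemma yields $\liminf EJ_n\ge t|D'|/8$.

For large $n$, changing one observation changes $J_n$ by at most $(2/n)\sup_{D'}(\phi_\sigma*a)/f\le2/n$. So $\liminf J_n\ge t|D'|/8$ a.s. Insert this in (3.7), note that $\epsilon/8-2\epsilon^2=2^{-9}$, and let $|D\setminus D'|\to0$ along a sequence. □

**PROPOSITION 4.** *Suppose $\liminf\Gamma_n(m_n)\ge0$ a.s. If $m_n=o(n)$, then $\{m_n\}$ is consistent. Under Condition W the same conclusion holds if $\limsup m_n/n\le c_0$, where $c_0>0$ depends only on $f$.*

PROOF. Work on the almost sure event on which the hypothesis and (3.2) hold, and (2.1) holds for large $n$. By (3.3), it suffices to show that $n\sigma_n\to\infty$ for every choice of $g_n\in M^n_{m_n}$. When $m_n=o(n)$, this follows from (2.3).

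Under Condition W there are $0<a<b<1$ and $t_0>0$ such that $\lambda^a\le W(\lambda t)/W(t)\le\lambda^b$ for $t\le t_0$. By iteration,

$$C^{-1}(v/u)^a\le W(v)/W(u)\le C(v/u)^b,\qquad u\le v\le t_0.\tag{3.8}$$

The upper bound extends to $u\le t_0<v$, since $W\le1$. Next,

$$P\ln(1+t/f)\le\int_0^t\frac{W(u)}u\,du,\qquad\int\psi_t(f)\le Ct\int_t^\infty W(u)\frac{1+\ln(u/t)}{u^2}\,du.\tag{3.9}$$

Both follow by integrating the corresponding pointwise inequalities, in which $W(u)$ is replaced by $\min\{f(x),u\}$. Also $P(f<t)\ge W(t/\lambda)-W(t)/\lambda$, because the integrand on the right vanishes where $f\ge t$ and is at most $f$ elsewhere. Thus, for $t\le t_0$,

$$\Psi(t)\le CW(t),\qquad P(f<t)\ge(\lambda^{-b}-\lambda^{-1})W(t).\tag{3.10}$$

Let $L\ge2K$ be a constant to be chosen, and put $c_0=\min(c_1/2,\ 1/L,\ \eta t_0/L)$. By (2.3), $\limsup1/(n\sigma_n)\le t_0/L$. Suppose that $1/(n\sigma_n)\to\tau>0$ along a subsequence. Then $\liminf1/(m_n\sigma_n)\ge L\tau$, so (3.4), (3.8) and (3.10) give

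$$\liminf H^2(f,g_n)\ge\kappa(1)P(f<L\tau)\ge C^{-1}L^aW(\tau).$$

On the other hand, (3.2) applies with a rational $t\in(K\tau,2K\tau)$, and gives

$$\limsup H^2(f,g_n)\le4\Psi(t)\le CW(\tau).$$

The constants do not depend on $L$ or $\tau$. For large $L$ this is a contradiction. □

PROOF OF THEOREM 1. (a) We have $\Delta_c(t)\ge-(\ln A+4/c)P(f\le At)$, and this bound tends to zero with $t$. So Proposition 3 supplies the hypothesis of Proposition 4.

For (b) and (c), it is enough to show, for the relevant values of $c$, that

$$\liminf_n\min_{cn\le m<n}\Gamma_n(m)>0\quad\text{a.s.}\tag{3.11}$$

Indeed, suppose $g_n\in M^n_{m_n}$ tends to $f$ along a subsequence on which $m_n\ge cn$. If $m_n\sigma_n$ were bounded along a further subsequence, (3.4) with small $w$ would be violated. So $n\sigma_n\ge m_n\sigma_n\to\infty$, and (3.3) contradicts (3.11).

(b) Fix $c\in(0,1)$, take $L\ge A$ with $\ln L\ge1+4/c$, and put $\pi(t)=P(t/L<f\le Lt)$. Comparing integrands gives

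$$W(Lt)-W\Big(\frac t{2L}\Big)\ge\frac{\pi(t)}2,\qquad2L^2W\Big(\frac tL\Big)-W(2Lt)\ge\pi(t).$$

If $\pi(t)/W(t)$ were bounded away from zero as $t\to0$, these inequalities would give Condition W with $\lambda=2L^2$. Hence $\liminf_{t\to0}\pi(t)/W(t)=0$. But

$$\Delta_c(t)\ge2^{-9}t|\{f>Lt\}|+P(f\le t/L)-(\ln A+4/c)\pi(t)\ge2^{-9}W(t)-(1+\ln A+4/c)\pi(t).$$

So $\Delta_c(t)>0$ for some arbitrarily small $t$, and Proposition 3 gives (3.11).

(c) Choose $t$ with $\ln\{t\phi(1)\}>P\ln f$. Let $N_n$ be the number of occupied cells of length $\sigma=1/(nt)$. Then

$$\frac{EN_n}n=t\int\Big\{1-\Big(1-\frac{f_\sigma}{nt}\Big)^n\Big\}\to c^*:=t\int(1-e^{-f/t})<1.$$

By bounded differences, $N_n/n\to c^*$ a.s. If $m\ge cn$ with $c>c^*$, we can eventually put a center in every occupied cell. The resulting mixture is at least $\phi(1)/(m\sigma)\ge t\phi(1)$ at every observation, which gives (3.11). □

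REMARK 3. The constant $c_0$ must depend on $f$. For $f(x)=(\gamma/2)(1+|x|)^{-1-\gamma}$, direct integration gives

$$\lim_{t\to0}\frac{\Delta_c(t)}{P(f\le At)}=\frac{\gamma}{2^9A}+\frac1\gamma+1-\ln A-\frac4c .$$

For fixed $c$, therefore, $m_n=\lceil cn\rceil$ is inconsistent both for large $\gamma$ and for small $\gamma$.

## 4. Estimation of a density with compact support

We can now give the final form of Geman and Hwang's Theorem 5.

**THEOREM 2.** *Let $f$ have finite entropy and finite variance. Then $\{m_n\}$ is consistent if $m_n\to\infty$ and $m_n=o(n)$. If $f$ has compact support, every other sequence is inconsistent.*

We need a substitute for Proposition 3 when $m_n=o(n)$.

**PROPOSITION 5.** *Suppose $P\ln(1+|x|)<\infty$, $m_n\to\infty$, and $Q_n(\lfloor\epsilon m_n\rfloor)\to0$ a.s. for every $\epsilon>0$. Then $\liminf\Gamma_n(m_n)\ge0$ a.s.*

PROOF. Fix $\epsilon<\frac12$ and $\sigma\le1$. Let $\nu_0$ be $(1-2\epsilon)P$ plus $\epsilon$ times the Cauchy law, and put $p=\phi_\sigma*\nu_0\ge C^{-1}\epsilon(1+|x|)^{-2}$. Form $\nu$ by adding mass $\epsilon$, divided equally among points that attain $Q_n(\lfloor\epsilon m_n\rfloor)$. Let $d(x)$ be the distance to the nearest of these points, and let $g$ be any rounding of $\nu$.

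Then $g\ge p-s$ and $g\ge(s/3)e^{-d^2/2\sigma^2}$. Considering $p\ge2s$ and $p<2s$ separately, we find that $g\ge(p/6)e^{-d^2/2\sigma^2}$ everywhere. Since $s\to0$, also $\ln g\ge\ln p-o(1)$ uniformly on bounded sets. So for each $L$,

$$\Gamma_n(m_n)\ge P_n\ln(p/f)-(\ln6)P_n(|x|>L)-\frac{Q_n(\lfloor\epsilon m_n\rfloor)}{2\sigma^2}-o(1).$$

Hence $\liminf\Gamma_n(m_n)\ge P\ln(p/f)$ a.s. By Fatou's lemma, the lower limit of the right side as $\sigma\to0$ is at least $\ln(1-2\epsilon)$. Let $\epsilon\to0$. □

PROOF OF THEOREM 2. With finite variance, a fixed finite set of points makes $P\min_j(x-y_j)^2$ arbitrarily small. So $Q_n(k_n)\to0$ a.s. whenever $k_n\to\infty$, and Propositions 4 and 5 give consistency.

For compact support, $W(t)/t\to|\{f>0\}|<\infty$. Condition W fails, and Theorem 1(b) covers the case $\limsup m_n/n>0$.

The remaining case is that $m_n$ takes one value $m$ infinitely often. But $f$ is not in the $L_1$ closure of $S_m$. If the widths tend to zero, the mixtures concentrate on sets of vanishing Lebesgue measure. If the widths stay away from zero, so does the mass outside the support of $f$. □

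## 5. Estimation of a density with power tails

Suppose now that, for some $\gamma>0$ and $B\ge1$,

$$B^{-1}\le(1+|x|)^{1+\gamma}f(x)\le B\quad\text{for all } x.\tag{5.1}$$

This includes Student's density with $\gamma$ degrees of freedom. Put $\theta=\gamma/(1+\gamma)$. In this section and the next, $C$ and the constants in $\asymp$ depend only on $B$ and $\gamma$ unless we say otherwise. Integration gives

$$P(f\le t)\asymp W(t)\asymp\min(1,t^\theta),\qquad t>0,\tag{5.2}$$

so Condition W holds with $\lambda$ large.

When $\gamma\le2$ the variance is infinite, and every finite normal mixture is at infinite Kullback–Leibler divergence from $f$; see Nguyen (2026). Consistency is still possible, but the sieve must now grow sufficiently *quickly*. Define

$$r_n=n^{(2-\gamma)/(2+\gamma)}\ \ (\gamma<2),\qquad r_n=(\ln n)^{3/2}\ \ (\gamma=2),\qquad r_n=1\ \ (\gamma>2).$$

**THEOREM 3.** *Assume (5.1), and let $\limsup m_n/n\le c_0(f)$. Then $\{m_n\}$ is consistent if $m_n/r_n\to\infty$, and is inconsistent otherwise.*

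For the Cauchy density, $r_n=n^{1/3}$. Every sequence allowed by Geman and Hwang for compact support is then inconsistent, while a small multiple of $n$ is consistent.

PROOF. Let $\gamma\le2$, fix $u>0$, and put $k=\lceil ur_n\rceil$. We claim that a.s., for large $n$,

$$Q_n(k)\asymp u^{-1-2/\gamma}.\tag{5.3}$$

The argument uses the classical cube root allocation of quantization theory (Graf and Luschgy, 2000).

Let $V_j=\{2^j\le1+|x|<2^{j+1}\}$ for $j\ge0$, so that $P(V_j)\asymp2^{-j\gamma}$. Let $J$ be the least integer with $nP(1+|x|\ge2^J)\le k/4$; then $2^{J\gamma}\asymp n/k$. Put $w_j=2^{j(2-\gamma)/3}$ and $\Sigma=\sum_{j<J}w_j$. For large $n$ we have $\Sigma^3/k^2\asymp u^{-1-2/\gamma}$.

Since $k/\ln n\to\infty$, Chernoff's bound shows that the following hold a.s. for large $n$. At most $k/2$ observations lie outside $\bigcup_{j<J}V_j$, and each $V_j$ with $j<J$ holds between half and twice its expected number.

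For the upper bound, give each outer observation a center, and spread $2\lceil kw_j/(8\Sigma)\rceil$ centers evenly over $V_j$. This uses at most $3k/4+2J\le k$ centers, and gives

$$Q_n(k)\le C\sum_{j<J}w_j^3\Big(\frac\Sigma{kw_j}\Big)^2=\frac{C\Sigma^3}{k^2}.$$

For the lower bound, choose a constant $j_1$ so that each $V_j$ with $j<J-j_1$ holds at least $k/c_1$ observations. Conditionally on the counts, apply (2.1) within each such $V_j$. The failure probabilities are summable in $n$.

Given any $k$ centers, let $k_j$ be the number within distance $2^{j-1}$ of $V_j$. Each center is counted at most three times, so $\sum_{j<J}(k_j+1)\le4k$. The conditional density on $V_j$ is at most $C2^{-j}$. Hence at least a quarter of its observations are farther than $2^j/\{C(k_j+1)\}$ from every center. By Hölder's inequality, the mean squared distance to the centers is at least

$$\frac1C\sum_{j<J-j_1}\frac{w_j^3}{(k_j+1)^2}\ge\frac1{Ck^2}\Big(\sum_{j<J-j_1}w_j\Big)^3\ge\frac{\Sigma^3}{Ck^2}.$$

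This proves (5.3).

Suppose $m_n/r_n\to\infty$. The hypothesis of Proposition 5 follows from (5.3) and the monotonicity of $Q_n$ when $\gamma\le2$, and from finite variance when $\gamma>2$. Proposition 4 gives consistency.

Conversely, suppose $m_n\le br_n$ along a subsequence, for a constant $b$. Work on the event that (5.3) holds for all rational $u$, and suppose that maximizers $g_n$ tend to $f$ along a further subsequence. Their widths are then bounded, say by $\sigma^*$.

Given $\epsilon>0$, choose an integer $L$ with $P(|x|>L)<\epsilon/2$. A kernel centered outside $[-L,L]$ puts at least half its mass outside that interval. So eventually at most $\epsilon m_n$ centers lie outside it.

If $\gamma>2$, take $\epsilon<1/b$. All centers then lie in $[-L,L]$, and the limit $f$ has tail probabilities of normal order, contrary to (5.1).

If $\gamma\le2$, replace the centers in $[-L,L]$ by the integers in that interval. By (2.2),

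$$Q_n(\lfloor\epsilon m_n\rfloor+2L+1)\le(\sigma^*+1)^2 .$$

For small $\epsilon$, this contradicts (5.3) with a rational $u\in(\epsilon b,2\epsilon b)$. □

## 6. A comparison with the kernel estimator

Geman and Hwang single out the choice of sieve size as perhaps the most pressing practical question they leave open. Under (5.1) there is a choice that requires no knowledge of the smoothness of $f$. We compare it with the Parzen–Rosenblatt estimator $\phi_h*P_n$ at its best bandwidth.

**THEOREM 4.** *There is $c_2=c_2(B,\gamma)\in(0,\frac12]$ with the following property. If $0<c\le c_2$ and $m=\lceil cn\rceil$, then for every $f$ satisfying (5.1) and every $n\ge2$,*

$$E\sup_{g\in M_m^n}H^2(f,g)\le C(B,\gamma,c)\,\inf_{h>0}EH^2(f,\phi_h*P_n).$$

PROOF. We compare both sides with

$$R_n=\inf_{1/n\le h\le1}\{H^2(f,\phi_h*f)+(nh)^{-\theta}\},$$

which lies between $n^{-\theta}$ and 3.

On a cell of length at most one, $f$ lies between its infimum $v$ and $Dv$, where $D=2^{1+\gamma}B^2$. Let $g\in S_k$ have width $\sigma\le1$, and take $w$ from Proposition 2(b). Apply that proposition, after rescaling, on each cell of length $\sigma$ that meets $\{f\le1/(wk\sigma)\}$. With (5.2), this gives

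$$H^2(f,g)\ge\frac1{4D}P\Big(f\le\frac1{wk\sigma}\Big)\ge C^{-1}\min\{1,(k\sigma)^{-\theta}\}.\tag{6.1}$$

*The kernel estimator has risk at least $R_n/C$.* By convexity its risk is at least $H^2(f,\phi_h*f)$. It also belongs to $S_n$, so (6.1) settles the case $h\le1$. By tightness there is $\omega=\omega(B,\gamma)>0$ at which the characteristic function of $f$ has modulus at least $\frac12$. For $h>1$ this gives $\|f-\phi_h*f\|_1\ge\frac12(1-e^{-\omega^2/2})$, which settles the remaining case.

*The likelihood controls the error.* By enlarging the final constant, we may assume $m\le2cn$. Take $\eta=1/(8B)$ and $2c_2\le\min(c_1,\eta)$. On the event (2.1), every maximizer has $\sigma\ge\eta/m\ge1/n$.

Summing over dyadic levels of $f$, we find from (5.2) that $P(1+t/f)^{\theta/2}\le1+Ct^\theta$. By Markov's inequality, $P_n\ln(1+t/f)\le C(t^\theta+z/n)$ with probability at least $1-e^{-z}$. Also $\int\psi_t(f_h)\le Ct^\theta$ for $h\le1$, by $f_h\le Df$, (3.9) and (5.2).

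Combine these bounds with Proposition 1, taking $z=3\ln n$ and all $h=2^{-j}\in[1/(2n),1]$. Outside an event of probability $C/n$, every $g\in M_m^n$ satisfies

$$\Gamma_n(m)+\tfrac14H^2(f,g)\le C\{n\min(\sigma,1)\}^{-\theta}.$$

If $\sigma\le1$, then (6.1) and $m\sigma\ge\eta$ bound the right side by $Cc^\theta H^2(f,g)$. Choose $c_2$ so that $Cc_2^\theta\le\frac18$. Then, whatever the width,

$$H^2(f,g)\le Cn^{-\theta}-8\Gamma_n(m).\tag{6.2}$$

*The likelihood is large enough.* From here on, $C$ may depend on $c$. Fix $h\in[1/n,1]$, and put

$$p=\phi_h*f,\qquad s=\frac1{mh},\qquad V=\{p<4s\},\qquad\zeta=\min(1,s/p).$$

By (5.1), $p\asymp f$, so $P\zeta\le CW(s)\le C(nh)^{-\theta}$. Let $\delta=(n/m)P_n(V)\le(4/c)P_n\zeta$. By Markov's inequality, $\delta>\frac12$ has probability at most $C(nh)^{-\theta}$.

When $\delta\le\frac12$, round $\nu=(1-\delta)P+m^{-1}\sum_{x_i\in V}\delta_{x_i}$ with width $h$. By (3.5), $g_U\ge p/12$ at observations in $V$, and $E_U\ln g_U\ge\ln p-2\delta-4s^2/p^2$ off $V$. Hence

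$$\Gamma_n(m)\ge P_n\ln(p/f)-CP_n\zeta .$$

Since $p\asymp f$, both $|P\ln(p/f)|$ and $P\ln^2(p/f)$ are at most $CH^2(f,p)$. Therefore $E|P_n\ln(p/f)|\le C\{H^2(f,p)+1/n\}$. Insert these bounds in (6.2), use $H^2\le2$ on the exceptional events, and minimize over $h$. The risk is at most $CR_n$. □

For $0<\beta\le1$, let $\mathcal F_\beta$ be the class of densities satisfying (5.1) and $H\{f,f(\cdot+u)\}\le B|u|^\beta$ for all $u$.

**COROLLARY.** *For every $\beta\in(0,1]$, the estimator of Theorem 4 has squared Hellinger risk $O(n^{-2\beta\theta/(2\beta+\theta)})$ uniformly on $\mathcal F_\beta$. If $B$ is sufficiently large in terms of $\gamma$, this is the minimax order.*

PROOF. Put $h=n^{-\theta/(2\beta+\theta)}$, so that $h^{2\beta}=(nh)^{-\theta}$. By convexity, $H^2(f,\phi_h*f)\le Ch^{2\beta}$. So $R_n\le Ch^{2\beta}$, which gives the upper bound.

For the lower bound, let $f_0=(\gamma/2)(1+|x|)^{-1-\gamma}$ and $L=(nh)^{1-\theta}$. On $[L,2L]$ we have $f_0\asymp1/(nh)$, and for large $n$ this interval contains $N\asymp nh^{2\beta}$ cells of length $h$. On each of them add $\pm\epsilon(nh)^{-1}\sin(2\pi x/h)$ to $f_0$, with $\epsilon$ a small constant.

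For each resulting density $f$, the function $\sqrt f-\sqrt{f_0}$ has $L_2$ norm $O(h^\beta)$, and its derivative has $L_2$ norm $O(h^{\beta-1})$. The constants depend only on $\gamma$. Since $\min(h^\beta,|u|h^{\beta-1})\le|u|^\beta$, all these densities lie in $\mathcal F_\beta$ when $B$ is large.

Changing one sign alters the density on one cell only, by a squared Hellinger distance of order $\epsilon^2/n$. For such a family, Assouad's lemma (Tsybakov, 2009, Section 2.7.2) bounds the minimax risk below by a constant times $N/n\asymp h^{2\beta}$. □
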